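\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eb{\varepsilon}
\def\la{\lambda}
\def\om{\omega}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cT{\mathcal T}
\def\cX{\mathcal X}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\title[Stabilization of bounded motions of a marine riser]{Stabilization of bounded motions of a clamped marine riser: finite volumes versus Fourier modes}
\author{Claude}
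\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a clamped marine riser with a time-dependent Lipschitz tension, bounded current and load, a restoring force whose derivative is bounded below, and the degenerate drag $b|s|^ps$, $1\le p\le2$. For $b>0$ we prove that a feedback built from finitely many finite-volume averages of displacement and velocity globally stabilizes every motion of bounded energy. Axial stretching is allowed if the velocity of the target is bounded in $H^1$. For $b=0$ convergence persists for initial errors in an explicit region, which one can enter by initializing with the observed averages. The choice of observables is essential. If the averages are replaced by Fourier modes, or if the velocity term is dropped, then for any gains an oscillating tension of arbitrarily small Lipschitz norm destabilizes the rest state in spite of the drag, already in the absence of Coriolis, stretching, restoring and external forces.
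\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the stabilization of time-dependent solutions of the marine riser equation
\begin{multline}\label{riser}
u_{tt}+u_{xxxx}-[a(x,t)u_x]_x-\beta\|u_x\|^2u_{xx}+\gamma u_{tx}\\
+b\,g(u_t-V(x,t))+f(u)=H(x,t),\quad x\in(0,L),\ t>0,
\end{multline}
with clamped ends,
\be\label{bc}
u(0,t)=u_x(0,t)=u(L,t)=u_x(L,t)=0.
\ee
Here $g(s)=|s|^ps$ and $\|\cdot\|$ is the norm of $L^2(0,L)$. The mass density and the flexural rigidity have been scaled to one. The function $a$ is the effective tension, which may be negative, $\gamma\in\R$ is the Coriolis parameter, $b\ge0$ is the drag coefficient and $\beta\ge0$ measures axial stretching. Finally, $V$ is the velocity of the water, $f$ is a restoring force and $H$ is a load. We assume that, for some $M>0$,
\be\label{A}
\begin{gathered}
1\le p\le 2,\qquad f\in C^2(\R),\qquad f'\ge-M,\\
|a|+|a_x|+|a_t|+|V|\le M,\qquad \|H(t)\|\le M.
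\end{gathered}
\ee
A \emph{bounded motion} is a solution $v$ of \eqref{riser}--\eqref{bc} such that, for $t\ge0$,
\be\label{B}
\|v_t\|+\|v_{xx}\|\le M,\quad\text{and, if $\beta>0$,}\quad v_t\in H^1_0(0,L),\ \ \|v_{tx}\|\le M.
\ee

The case $p=1$ is the Morison drag used in offshore engineering. A riser in service is not at rest: waves move it sideways, and the heave of the platform modulates its tension and can excite parametric resonance \cite{Hsu}. Since $g'(0)=0$, the drag may give no protection against such a resonance at small amplitudes.

For a time-independent tension that does not buckle the riser, stability of the rest state and decay estimates were obtained in \cite{Ko,KaKu}. When the rest state is unstable one turns to feedback. Azouani and Titi \cite{AzTi} proposed controllers built from finitely many modes, local averages or nodal values, and these were adapted to damped wave equations in \cite{KaTi,KaTi1}. The method rests on the existence of finitely many determining parameters for dissipative equations (see \cite{ChKa} for wave equations). In this theory the various kinds of observables are interchangeable, because only their approximation properties are used.

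The same feedback, aimed at an unknown trajectory, is the data assimilation algorithm of Azouani, Olson and Titi \cite{AOT}. Titi and Victor \cite{TV} showed that it fails for several non-dissipative systems when Fourier modes are observed. They single out the existence of finitely many determining modes as a first test of whether assimilation can work.

For the riser with negative time-independent tension, the rest state was stabilized by Fourier modes in \cite{AKN}, and by finite-volume averages of the displacement by Kalantarov, Namazov and Titi \cite{KNT}. The latter paper, which is our starting point, considers moving targets and restoring forces only for linear damping. With degenerate drag, monotonicity suffices for moving targets as long as the conservative part of the equation is linear and autonomous, see \cite{Na}. Otherwise the varying tension, or the target itself, supplies energy to the error at all frequencies, and neither the drag nor a bounded feedback of finite rank removes it at a uniform rate.

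We show that the problem can nevertheless be solved, and that the answer depends on the kind of observables. Let $I_h$ be the operator of averaging over $N$ equal cells of length $h$, and add to the right-hand side of \eqref{riser} the force
\be\label{fb}
-\mu I_h(u-v)-\nu I_h(u_t-v_t).
\ee
In the positive results $\nu>0$ is arbitrary, $\mu$ is large, $\mu h^2\le1$, and \eqref{A} is assumed. We prove the following.

\begin{itemize}
\item If $b>0$, every bounded motion $v$ becomes globally asymptotically stable, and the energy of $u-v$ is $O(t^{-2/p})$ (Theorem \ref{T1}).

\item If $b=0$, then $u-v$ still tends to zero in the energy norm when the initial error lies in an explicit region. No restriction on the initial error is needed if $\beta=0$ and $f',f''$ are bounded (Theorem \ref{T2}). In particular, the bounded motions of a conservative nonlinear beam can be recovered from finitely many cell averages (Corollary \ref{C1}).

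\item Let $\beta=\gamma=0$ and $f=V=H=v=0$. Suppose that $I_h$ is replaced by the orthogonal projection onto a finite-dimensional subspace of $H^1_0$, such as a span of Fourier modes, or that $\nu=0$ as in \cite{KNT}. Then, for all gains and all $b\ge0$, some tension of arbitrarily small Lipschitz norm makes the rest state unstable. For $I_h$ itself, the Lipschitz bound on $a$ in time cannot be weakened to a H\"older bound (Theorem \ref{T3}).

\item For $p=1$, $b>0$, $\beta=\gamma=0$ and a locally quadratic $f$, two distinct periodic motions can share any prescribed number of modes. The data $a,V,H$ depend on that number but are arbitrarily small (Theorem \ref{T4}).
\end{itemize}

The following count explains these results. The $j$-th mode $e_j$ has frequency of order $j^2$, and a Lipschitz tension can amplify it at a rate of order $j^{-2}$. Velocity feedback through a projection $P$ damps it at a rate of order $\nu\|Pe_j\|^2$. This is $o(j^{-2})$ if the range of $P$ lies in $H^1_0$. For cell averages it is at least $c\nu h^{-1}j^{-2}$ when $j\gg 1/h$, because of the boundary layer at a clamped end. The two rates then have the same order in $j$, and a fine mesh decides in favour of damping.

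For linear autonomous systems, the use of observability in a weak norm to prove non-uniform decay goes back to Russell \cite{Ru}; see also \cite{AT,CPSST}, and \cite{Pa} for time-independent linear perturbations. The passage from resolvent estimates to estimates in time is taken from \cite{BZ}. The new point is an estimate of this type with a small constant, in exactly the norm that controls the energy supplied to the error.

Section 2 contains the notation and this estimate. Sections 3 and 4 treat the equations with and without drag. The negative results are proved in Section 5.

\section{Preliminaries}

We write $(\cdot,\cdot)$ for the inner product of $L^2(0,L)$ and $\langle\cdot,\cdot\rangle$ for duality. The space $H^1_0$ carries the norm $\|\phi'\|$, and $\|\cdot\|_{-1}$ is the dual norm. Thus every $R\in H^{-1}$ equals $r'$ for some $r$ with $\|r\|=\|R\|_{-1}$, and $\|R\|_{-1}\le\sqrt L\|R\|_{L^1}$. For $\phi\in H^2_0$ we have
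$$
\|\phi'\|^2\le\|\phi\|\,\|\phi''\|,\qquad \|\phi\|_{L^\infty}^2\le\|\phi\|\,\|\phi'\|.
$$
Let $h=L/N$, $J_k=((k-1)h,kh)$ and
$$
I_h\phi=\sum_{k=1}^N\overline\phi_k\chi_{J_k},\qquad \overline\phi_k=\frac1h\int_{J_k}\phi\,dx.
$$
The operator $I_h$ is an orthogonal projection in $L^2$.

\begin{lemma}[see \cite{AzTi}]
If $\phi\in H^1(0,L)$, then $\|\phi-I_h\phi\|\le h\|\phi'\|$.
\end{lemma}

For $\phi\in H^2_0$ this gives $\|\phi\|^2\le\|I_h\phi\|^2+h^2\|\phi\|\|\phi''\|$, and hence
\be\label{int}
\|\phi\|^2\le2\|I_h\phi\|^2+h^4\|\phi''\|^2.
\ee
In Sections 2--4 we always assume $\mu\ge1$ and $\mu h^2\le1$, and we put
$$
Q(\phi)=\|\phi''\|^2+\mu\|I_h\phi\|^2.
$$
The inequalities above imply
\be\label{Q}
\mu\|\phi\|^2\le2Q(\phi),\quad \mu^{1/2}\|\phi'\|^2\le Q(\phi),\quad \mu^{3/4}\|\phi\|^2_{L^\infty}\le2Q(\phi).
\ee

In the rest of this section functions may be complex valued, and constants depend only on $L$ and $|\gamma|$. The next lemma says that one integral over an interval adjacent to a clamped end sees every vibration of high frequency.

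\begin{lemma}\label{L1}
There are $\Lambda,C>0$ with the following property. Let $\om\in\R\setminus\{0\}$, $\xi=|\om|^{1/2}$ and $\Lambda/\xi\le\ell\le L/2$. If $\phi\in H^2_0$ and
$$
\phi''''+i\gamma\om\phi'-\om^2\phi=R\in H^{-1},
$$
then
$$
\|\phi'\|\le C\xi^{-1}\|R\|_{-1}+C\xi^2\Big|\int_0^\ell\phi\,dx\Big|.
$$
\end{lemma}

\begin{proof}
Note that $\xi\ge2\Lambda/L$ is large when $\Lambda$ is. The characteristic roots are $\la_j=\xi z_j$, where $z_j^4\pm i\gamma\xi^{-1}z_j-1=0$. Hence $z_j=i^j+O(\xi^{-1})$ for $j=0,1,2,3$. The substitution $z=iy$ gives an equation with real coefficients, whose simple roots near $\pm1$ are real. Therefore $\la_1$ and $\la_3$ are purely imaginary, while $\operatorname{Re}\la_0\ge\xi/2$ and $\operatorname{Re}\la_2\le-\xi/2$.

Write $R=r'$ with $\|r\|=\|R\|_{-1}$. Then $\phi'''-r\in H^1$, and we define $y_0,\dots,y_3\in H^1$ by
$$
\sum_j\la_j^ny_j=\phi^{(n)}\quad(n=0,1,2),\qquad \sum_j\la_j^3y_j=\phi'''-r.
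$$
The functions $r_j=y_j'-\la_jy_j$ satisfy $\sum_j\la_j^nr_j=0$ for $n=0,1,3$, and $\sum_j\la_j^2r_j=r$. The Vandermonde matrix of the $z_j$ has a uniformly bounded inverse, so $|r_j|\le C\xi^{-2}|r|$.

Put $\sigma=\xi^{-2}\|r\|$, $c_0=y_0(L)$, $c_j=y_j(0)$ for $j=1,2,3$, and $A=\max_j|c_j|$. Uniformly in $x$,
\be\label{yj}
y_0(x)=c_0e^{\la_0(x-L)}+O(\sigma),\qquad y_j(x)=c_je^{\la_jx}+O(\sigma)\quad(j=1,2,3).
\ee
Let $\approx$ denote equality up to $O(\sigma+A/\Lambda)$. The conditions $\phi(0)=\phi'(0)=\phi(L)=0$ give
$$
c_1+c_2+c_3\approx0,\qquad ic_1-c_2-ic_3\approx0,\qquad c_0+c_1e^{\la_1L}+c_3e^{\la_3L}\approx0.
$$
Thus $c_1\approx-\frac{1+i}2c_2$, $c_3\approx-\frac{1-i}2c_2$, and $A\le\sqrt2|c_2|+C(\sigma+A/\Lambda)$. Moreover,
\begin{align*}
\xi\int_0^\ell\phi\,dx&=\sum_jz_j^{-1}\Big(y_j(\ell)-y_j(0)-\int_0^\ell r_j\,dx\Big)\\
&\approx-ic_1(e^{\la_1\ell}-1)+c_2+ic_3(e^{\la_3\ell}-1)\\
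&\approx 2c_2-ic_1e^{\la_1\ell}+ic_3e^{\la_3\ell}.
\end{align*}
Both exponentials have modulus one. Consequently
$$
(2-\sqrt2)|c_2|\le\xi\Big|\int_0^\ell\phi\,dx\Big|+C(\sigma+A/\Lambda).
$$
For $\Lambda$ large we get $A\le C\sigma+C\xi|\int_0^\ell\phi\,dx|$. Finally $\|\phi'\|\le C\xi(A+\sigma)$ by \eqref{yj}.
\end{proof}

\begin{lemma}\label{L2}
There are $\mu_*,C>0$ such that the following holds for $\mu\ge\mu_*$ and all $\om\in\R$. If $\phi\in H^2_0$ and
$$
\phi''''+i\gamma\om\phi'-\om^2\phi+\mu I_h\phi=R\in H^{-1},
$$
then
$$
\mu^{1/2}\|\phi'\|^2\le C\om^2\|I_h\phi\|^2+C\mu^{-1/2}\|R\|_{-1}^2.
$$
\end{lemma}

\begin{proof}
Let $\xi=|\om|^{1/2}$, and suppose first that $\xi h\le1/2$. Testing the equation with $\overline\phi$ and using Young's inequality, we find
$$
Q(\phi)\le2\om^2\|\phi\|^2+\tfrac14(\gamma^2+\mu^{1/2})\|\phi'\|^2+\mu^{-1/2}\|R\|_{-1}^2.
$$
By \eqref{int}, the first term on the right is at most $4\om^2\|I_h\phi\|^2+\frac18Q(\phi)$. By \eqref{Q}, the second is at most $\frac12Q(\phi)$ if $\mu^{1/2}\ge\gamma^2$. Another application of \eqref{Q} gives the claim.

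Suppose now that $\xi h>1/2$. Take $\ell=\lceil2\Lambda\rceil h$, which is at most $L/2$ if $\mu_*$ is large. Since $(0,\ell)$ is a union of cells, $|\int_0^\ell\phi\,dx|\le Ch^{1/2}\|I_h\phi\|$. Lemma \ref{L1}, with right-hand side $R-\mu I_h\phi$, yields
$$
\|\phi'\|\le Ch\|R\|_{-1}+C\big(\mu\xi^{-1}+h^{1/2}|\om|\big)\|I_h\phi\|.
$$
It remains to note that $\mu\xi^{-1}\le8\mu h^3|\om|\le8h|\om|$ and $h\le\mu^{-1/2}\le1$.
\end{proof}

\begin{lemma}\label{L3}
Let $\mu\ge\mu_*$, and let $z\in C([S,T];H^2_0)\cap C^1([S,T];L^2)$ satisfy
$$
z_{tt}+z_{xxxx}+\gamma z_{tx}+\mu I_hz=R\in L^2(S,T;H^{-1}).
$$
Then, with $C$ independent of $S$ and $T$,
\begin{multline*}
\mu^{1/2}\int_S^T\|z_x\|^2dt\le C\sup_{[S,T]}\big(\|z_t\|^2+Q(z)\big)\\
+C\int_S^T\big(\|I_hz_t\|^2+\mu^{-1/2}\|R\|_{-1}^2\big)dt.
\end{multline*}
\end{lemma}

\begin{proof}
By \eqref{Q}, times within distance one of $S$ or $T$ contribute at most twice the supremum. If $T-S>2$, choose $\zeta\in C_c^\infty(S,T)$ equal to one on $[S+1,T-1]$, with $|\zeta|+|\zeta'|+|\zeta''|\le C$. The function $\zeta z$ solves the same equation on $\R$ with right-hand side
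$$
\zeta R+2\zeta'z_t+\zeta''z+\gamma\zeta'z_x.
$$
Apply Lemma \ref{L2} to its Fourier transform in $t$, integrate in $\om$, and use Plancherel's theorem. The terms containing derivatives of $\zeta$ are supported in two unit intervals and are bounded by the supremum.
\end{proof}

\section{Stabilization of the equation with nonlinear drag}

Assume \eqref{A}, and fix $\nu>0$ and a bounded motion $v$. Put
$$
\cF(t,u)=-(au_x)_x-\beta\|u_x\|^2u_{xx}+f(u),\qquad F(s)=\int_0^sf,\qquad q=p+2.
$$
With $w=u-v$, the closed-loop problem is
\be\label{cl}
u_{tt}+u_{xxxx}+\gamma u_{tx}+b\,g(u_t-V)+\cF(t,u)=H-\mu I_hw-\nu I_hw_t,
\ee
together with \eqref{bc} and $u(0)=u_0$, $u_t(0)=u_1$. All solutions, including $v$, are understood to lie in $C([0,\infty);H^2_0)\cap C^1([0,\infty);L^2)$, with velocity in $L^q_{loc}([0,\infty);L^q)$ if $b>0$.

The map $\cF(t,\cdot):H^2_0\to L^2$ is locally Lipschitz, $g$ is monotone, and identity \eqref{en1} below gives an a priori bound on finite time intervals. The Galerkin and monotonicity method of \cite{LiSt} therefore gives the following standard fact.

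\begin{proposition}
For $b\ge0$ and $(u_0,u_1)\in H^2_0\times L^2$, the closed-loop problem has a unique global solution.
\end{proposition}

The energy identities below hold for these solutions. They are justified by mollification in time, as in \cite{LiSt,St}. The mollified velocity lies in $H^2_0$, so the Coriolis term does no work.

From now on $C$, and the meaning of ``$\mu$ is large'', depend only on
\be\label{data}
L,\ |\gamma|,\ \beta,\ b,\ p,\ f,\ M,\ \nu.
\ee

\subsection*{Step 1. Large errors}
Let $b>0$ and define
$$
E(t)=\|w_t\|^2+\|w_{xx}\|^2+\mu\|I_hw\|^2.
$$
We show that every solution reaches a region $E\le C\mu^{1/2}$, using a perturbed energy of the type introduced in \cite{HZ}. The functional
$$
\Phi(u)=\frac\beta4\|u_x\|^4+\int_0^L\Big(F(u)-f(0)u+\frac M2u^2\Big)dx
$$
is convex and nonnegative. Equation \eqref{cl} can be written as
\be\label{cl2}
u_{tt}+u_{xxxx}+\gamma u_{tx}+\Phi'(u)+\mu I_hw+b\,g(u_t-V)=Z,
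\ee
where $Z=H+(au_x)_x+Mu-f(0)-\nu I_hw_t$. Set
$$
\cE=\tfrac12\big(\|u_t\|^2+\|u_{xx}\|^2+\mu\|I_hw\|^2\big)+\Phi(u),\qquad Y=\|u_t\|^q_{L^q}.
$$
Multiplication of \eqref{cl2} by $u_t$ gives
\be\label{en1}
\cE'+b\,(g(u_t-V),u_t)=(Z,u_t)-\mu(I_hw,v_t).
\ee

Let $y=\mu^{-1/2}\cE$, $q'=q/(q-1)$ and $s=q'/2\in[\frac23,\frac34]$. We work on a time interval where $y\ge1$, so that $E\le C\cE$ and $\|Z\|\le C\cE^{1/2}$. Since $g(u_t-V)u_t\ge\frac12|u_t|^q-C$ and $\|u_t\|\le CY^{1/q}$, Young's inequality gives
\be\label{en2}
\cE'+\frac b4Y\le C\cE^s+C(\mu\cE)^{1/2}\le C\mu^{3/8}y^s+C\mu^{3/4}y^{1/2}.
\ee

Next we multiply \eqref{cl2} by $w$. By convexity and \eqref{B},
$$
(u_{xx},w_{xx})+\langle\Phi'(u),w\rangle+\mu\|I_hw\|^2\ge\cE-\tfrac12\|u_t\|^2-C.
$$
Also $\|Z\|_{-1}\le C(1+\|w_x\|+\|u_t\|)$ and $\|g(u_t-V)\|_{L^1}\le C(1+Y^{1/q'})$. By \eqref{Q}, we have $1+\|w_x\|^2\le C\mu^{-1/2}\cE$ and $\|w\|_{L^\infty}\le C\mu^{-3/8}\cE^{1/2}$. Hence, for large $\mu$,
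\be\label{vir}
(u_t,w)'\le-\tfrac12\cE+CY^{2/q}+C\mu^{-3/8}\cE^{1/2}Y^{1/q'}.
\ee

Consider
$$
\cL=\cE+\kappa\,(u_t,w),\qquad \kappa=\mu^{1/4}y^{s-1}\le\mu^{1/4}.
$$
We have $|(u_t,w)|\le C\mu^{-1/2}\cE$ and $|d\kappa/d\cE|\le\kappa/\cE$. Thus, for large $\mu$,
$$
\tfrac12\cE\le\cL\le\tfrac32\cE,\qquad \cL'=\theta\cE'+\kappa\,(u_t,w)'\quad\text{with }\theta(t)\in[\tfrac12,\tfrac32].
$$
Since $q/p\le3$, $q\le4$ and $q(s-\frac12)=s$, Young's inequality gives
\begin{gather*}
C\kappa Y^{2/q}\le\frac b{16}Y+C\kappa^{q/p}\le\frac b{16}Y+C\mu^{3/4},\\
C\kappa\mu^{-3/8}\cE^{1/2}Y^{1/q'}\le\frac b{16}Y+C\big(\mu^{1/8}y^{s-1/2}\big)^q\le\frac b{16}Y+C\mu^{1/2}y^s.
\end{gather*}
As $\kappa\cE=\mu^{3/4}y^s$, we deduce from \eqref{en2} and \eqref{vir} that, for large $\mu$,
$$
\cL'\le\mu^{3/4}\big(-\tfrac14y^s+Cy^{1/2}\big).
$$
Because $s>\frac12$, there is $y_0\ge1$, depending only on \eqref{data}, such that $\cL'\le-1$ as long as $y\ge y_0$. Consequently there are $\varrho\ge1$, depending only on \eqref{data}, and a time $t_0\le\frac32\cE(0)$ such that
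\be\label{abs}
E(t_0)\le\varrho\mu^{1/2},\qquad \cE(t)\le3\cE(0)\quad(0\le t\le t_0).
\ee

\subsection*{Step 2. Stability}
This step is valid for all $b\ge0$; if $b=0$ we take $\varrho=1$. The error satisfies
\be\label{err}
w_{tt}+w_{xxxx}+\gamma w_{tx}+\mu I_hw=-\nu I_hw_t-G-[\cF(t,u)-\cF(t,v)],
\ee
where $G=b[g(u_t-V)-g(v_t-V)]$. Let $D=(G,w_t)\ge0$. Pointwise, $G=d\,w_t$ with
$$
2^{-p}b|w_t|^p\le d\le(p+1)b\big(|u_t-V|^p+|v_t-V|^p\big).
$$
Since $p\le2$, the Cauchy--Schwarz inequality gives
\be\label{G}
\|G\|_{L^1}^2\le C(1+\|w_t\|^2)D,\qquad D\ge2^{-p}b\|w_t\|^q_{L^q}.
\ee

We introduce the relative potential energy
\begin{multline*}
\Psi=\frac12\int_0^Law_x^2dx+\frac\beta2\|v_x\|^2\|w_x\|^2+\beta\Big((v_x,w_x)+\frac12\|w_x\|^2\Big)^2\\
+\int_0^L[F(u)-F(v)-f(v)w]dx.
\end{multline*}
Multiplication of \eqref{err} by $w_t$ gives
\be\label{rel}
\big(\tfrac12E+\Psi\big)'+D+\nu\|I_hw_t\|^2=\Gamma,
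\ee
where
\begin{multline*}
\Gamma=\frac12\int_0^La_tw_x^2dx+\int_0^L[f(u)-f(v)-f'(v)w]v_t\,dx\\
+\beta(v_x,v_{tx})\|w_x\|^2+\beta\big(2(v_x,w_x)+\|w_x\|^2\big)(v_{tx},w_x).
\end{multline*}

Suppose that $E\le5\varrho\mu^{1/2}$ on an interval $[S,T]$. Then $\|w_x\|^2\le5\varrho$ by \eqref{Q}, so $u$ and $v$ are bounded pointwise, independently of $\mu$. By \eqref{A}, \eqref{B} and \eqref{G},
\be\label{bd}
\begin{gathered}
|\Psi|+|\Gamma|\le C\|w_x\|^2,\qquad \|\cF(t,u)-\cF(t,v)\|_{-1}\le C\|w_x\|,\\
\|G\|_{-1}^2\le C\mu^{1/2}D.
\end{gathered}
\ee
Put
$$
X=\sup_{[S,T]}E+\int_S^T\big(D+\nu\|I_hw_t\|^2\big)dt.
$$
Lemma \ref{L3}, applied to \eqref{err}, gives
$$
\mu^{1/2}\int_S^T\|w_x\|^2dt\le CX+C\mu^{-1/2}\int_S^T\|w_x\|^2dt,
$$
and the last term is absorbed for large $\mu$. Hence $\sup|\Psi|+\int_S^T|\Gamma|dt\le C\mu^{-1/2}X$. Integrating \eqref{rel}, we obtain $X\le2E(S)+C\mu^{-1/2}X$. For large $\mu$ we conclude that
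\be\label{main}
\begin{gathered}
\sup_{[S,T]}E+\int_S^T\big(D+\nu\|I_hw_t\|^2\big)dt\le4E(S),\\
\int_S^T\|w_x\|^2dt\le C\mu^{-1/2}E(S).
\end{gathered}
\ee
If $E(t_0)\le\varrho\mu^{1/2}$, then by continuity $E$ never reaches $5\varrho\mu^{1/2}$ after time $t_0$. So \eqref{main} holds for all $t_0\le S<T\le\infty$.

\subsection*{Step 3. Decay}
Let $b>0$ again, and shift time so that \eqref{abs} holds with $t_0=0$. We argue on unit intervals, as in \cite{Na}. Constants $C_\mu$ may also depend on $\mu$.

Multiply \eqref{err} by $\zeta^2w$, where $\zeta=\sin\pi t$, and integrate over $(n,n+1)$. Using \eqref{bd} we get
$$
\int_n^{n+1}\zeta^2Q(w)dt\le C\int_n^{n+1}\zeta^2\|w_x\|^2dt+C\int_n^{n+1}\big(\|w_t\|^2+\mu^{1/2}D\big)dt.
$$
By \eqref{Q}, the first term on the right is absorbed for large $\mu$. The numbers $\Delta_n=\int_n^{n+1}D\,dt$ are at most $4\varrho\mu^{1/2}$. Therefore \eqref{main}, \eqref{G} and H\"older's inequality give
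$$
E(n+1)\le8\int_n^{n+1}\zeta^2E\,dt\le C_\mu\Delta_n^{2/q}.
$$
Using \eqref{main} twice more, we find
$$
nE(2n)^{q/2}\le C\sum_{k=n+1}^{2n}E(k)^{q/2}\le C_\mu\int_n^\infty D\,dt\le C_\mu E(n).
$$
The numbers $x_i=2^{2i/p}E(2^i)$ thus satisfy $x_{i+1}^{q/2}\le C_\mu x_i$. They are bounded because $q>2$, and \eqref{main} gives $E(t)\le C_\mu(1+t)^{-2/p}$.

The three steps establish our main result.

\begin{theorem}\label{T1}
Assume \eqref{A}, $b>0$ and $\nu>0$. There is $\mu_0$, depending only on \eqref{data}, such that if
\be\label{cond}
\mu\ge\mu_0\qquad\text{and}\qquad\mu h^2\le1,
\ee
then every bounded motion $v$ is a globally asymptotically stable solution of \eqref{cl}, \eqref{bc}. More precisely, for all $(u_0,u_1)\in H^2_0\times L^2$,
$$
\|u_t(t)-v_t(t)\|^2+\|u_{xx}(t)-v_{xx}(t)\|^2\le C_0(1+t)^{-2/p},\qquad t\ge0,
$$
where $C_0$ depends only on \eqref{data}, $\mu$ and the norm of $(u_0,u_1)$. If $E(0)\le\mu^{1/2}$, then also $E(t)\le4E(0)$ for all $t\ge0$.
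\end{theorem}

\section{Stabilization of the undamped equation}

We now consider \eqref{cl} with $b=0$, so that the uncontrolled equation has no dissipation. Let $\mu$ be large, and assume one of the following:
\begin{itemize}
\item[(a)] $E(0)\le\mu^{1/2}$;
\item[(b)] $\beta=0$, the functions $f'$ and $f''$ are bounded, and $E(0)$ is arbitrary.
\end{itemize}
In case (a), Step 2 gives \eqref{main} with $S=0$ and $T=\infty$. The same is true in case (b), because then $G=0$ and \eqref{bd} holds with no restriction on $E$.

Thus $E$ is bounded, and $\|w_x\|^2$ and $\|I_hw_t\|^2$ are integrable on $(0,\infty)$. The derivative of $\|w_x\|^2$ equals $-2(w_{xx},w_t)$ and is bounded, so $\|w_x(t)\|\to0$. To prove that $E(t)\to0$ we must exclude the escape of energy to infinite frequency. We use a commutator argument of Friedrichs type, in which the constants may depend on the solution.

Write $\cF(t,u)-\cF(t,v)=B(t)w+\cN$, where
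\begin{gather*}
\begin{aligned}
\langle B(t)\phi,\psi\rangle={}&\int_0^L\big[(a+\beta\|u_x\|^2)\phi_x\psi_x+f'(v)\phi\psi\big]dx\\
&+2\beta(v_x,\phi_x)(v_x,\psi_x),
\end{aligned}\\
\cN=f(u)-f(v)-f'(v)w-\beta\|w_x\|^2v_{xx}.
\end{gather*}
We have $\|\cN\|\le C\|w_x\|^2$, and $Bw$ is bounded in $L^2$. The operators $B(t):H^1_0\to H^{-1}$ are symmetric, uniformly bounded and Lipschitz in $t$. The last property follows from \eqref{A}, \eqref{B} and the boundedness of $(u_{xx},u_t)$.

Let $\rho_\delta$ be a standard mollifier supported in $(-\delta,\delta)$, $\delta<1$. For $t\ge1$ put $z=\rho_\delta*w$, the convolution being in time. With $S_\mu=\partial_x^4+\mu I_h$,
\be\label{mol}
z_{tt}+S_\mu z+\gamma z_{tx}+\nu I_hz_t+\rho_\delta*(Bw)+\rho_\delta*\cN=0.
\ee
For fixed $\delta$, this shows that $S_\mu z$ is smooth in $t$ and bounded, with values in $L^2$. Define
$$
E_\delta(t)=(w_t,z_t)+(S_\mu z,w)+\langle\rho_\delta*(Bw),w\rangle.
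$$
We pair \eqref{err} with $z_t$ and \eqref{mol} with $w_t$, and add. The Coriolis terms cancel, and the symmetry of $B(t)$ gives
\begin{multline*}
E_\delta'(t)=-2\nu(I_hw_t,I_hz_t)-(\cN,z_t)-(\rho_\delta*\cN,w_t)\\
+\int\rho_\delta'(t-\tau)\big\langle(B(\tau)-B(t))w(\tau),w(t)\big\rangle d\tau.
\end{multline*}
The integral $\int|\tau\rho_\delta'(\tau)|d\tau$ does not depend on $\delta$, and $\|z_t\|\le\sup\|w_t\|$. Hence Young's inequality for convolutions gives
$$
\int_t^\infty|E_\delta'|\,d\tau\le C\int_{t-1}^\infty\big(\|I_hw_t\|^2+\|w_x\|^2\big)d\tau,
$$
with $C$ independent of $\delta$.

For fixed $\delta$ we have $E_\delta(t)\to0$ as $t\to\infty$, since $w$ and $z_t=\rho_\delta'*w$ tend to zero in $L^2$. For fixed $t$ we have $E_\delta(t)\to E(t)+\langle Bw,w\rangle$ as $\delta\to0$. Therefore
$$
E(t)\le C\|w_x(t)\|^2+C\int_{t-1}^\infty\big(\|I_hw_t\|^2+\|w_x\|^2\big)d\tau\longrightarrow0.
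$$
We arrive at the following statement.

\begin{theorem}\label{T2}
Assume \eqref{A}, $b=0$ and $\nu>0$. There are $\mu_0$ and $C$, depending only on \eqref{data}, such that the following holds under \eqref{cond}. For every bounded motion $v$, and in both cases {\rm(a)} and {\rm(b)}, the solution of \eqref{cl}, \eqref{bc} satisfies
$$
\|u_t(t)-v_t(t)\|+\|u_{xx}(t)-v_{xx}(t)\|\to0\quad\text{as }t\to\infty,
$$
together with
$$
\sup_{t\ge0}E(t)\le4E(0),\qquad\int_0^\infty\|u_x-v_x\|^2dt\le C\mu^{-1/2}E(0).
$$
\end{theorem}

In data assimilation the initial state is at our disposal, and (a) can always be arranged.

\begin{corollary}\label{C1}
Assume \eqref{A}, $b=0$, $\nu>0$, \eqref{cond} and $\mu^{1/2}\ge5M^2$.
\begin{itemize}
\item[(i)] Let $v$ be a bounded motion. Take $u_1=0$, and let $u_0$ minimize $\|\phi''\|$ among all $\phi\in H^2_0$ with $I_h\phi=I_hv(0)$. Then $u-v\to0$ in the energy norm.
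\item[(ii)] Two bounded motions with the same cell averages for all $t\ge0$ are identical.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) we have $\|u_0''\|\le M$, so $E(0)\le5M^2$ and (a) holds.

In (ii) the feedback vanishes, so each motion solves \eqref{cl} with the other as target, and $E\le4M^2$ at all times. Hence $E(T)\to0$ as $T\to\infty$. The substitution $t\mapsto T-t$ preserves the hypotheses on $[0,T]$ and changes only the sign of $\gamma$. So \eqref{main} gives $E(0)\le4E(T)$, and $E(0)=0$.
\end{proof}

\begin{remark}
Let $b=\beta=0$ and $f(u)=u^3$, and let $a$ and $H$ be independent of time. Then \eqref{riser} conserves a coercive energy, and every solution is a bounded motion. Corollary \ref{C1} applies to all of them, with $N$ depending only on the equation, $\nu$ and a bound for the energy. The data need not be differentiated in time: in the unknowns $u$ and $u_t+\nu I_h(u-v)$, equation \eqref{cl} involves $v$ only through $I_hv$.
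\end{remark}

\begin{remark}
Theorem \ref{T2} can have no decay rate in the energy norm that is uniform on bounded sets, since compact feedback cannot uniformly stabilize a linear undamped beam \cite{Gi}. The clamped ends also matter. For a free hinged beam the mode $\sin(2\pi Nx/L)$ has zero cell averages and is never damped.
\end{remark}

\section{Failure of stabilization by Fourier modes}

In this section we rescale $x$ and $t$ so that $L=\pi$. Let $P$ be an orthogonal projection of finite rank in $L^2$, and fix $b,\mu,\nu\ge0$ and $1\le p\le2$. We study the zero solution of
\be\label{par}
u_{tt}+u_{xxxx}-a(t)u_{xx}+b\,g(u_t)=-\mu Pu-\nu Pu_t,\qquad a(t)=\eta\cos2\om t,
\ee
under the conditions \eqref{bc}.

\subsection*{Step 1. The spectrum}
The clamped operator $\partial_x^4$ has simple eigenvalues $\xi_l^4$, $l\ge1$, where $\cos\pi\xi_l\cosh\pi\xi_l=1$. It is classical that, up to errors exponentially small in $l$, we have $\xi_l=l+\frac12$, and the normalized eigenfunctions are given in $C^2[0,\pi]$ by
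\be\label{eig}
e_l^0(x)=n_l\big(\sin\xi_lx-\cos\xi_lx+e^{-\xi_lx}\pm e^{-\xi_l(\pi-x)}\big),\qquad n_l\to\pi^{-1/2}.
\ee

Let $\om_l^2$ and $e_l$ be the eigenvalues and real orthonormal eigenfunctions of $S=\partial_x^4+\mu P$. The min-max principle gives $\xi_l^4\le\om_l^2\le\xi_l^4+\mu$. Since $(\partial_x^4-\om_l^2)e_l=-\mu Pe_l$ and the spectral gaps are of order $l^3$, we can choose signs so that $\|e_l-e_l^0\|=O(l^{-3})$. By interpolation, $\|(e_l-e_l^0)'\|\to0$. It follows that
\be\label{sp}
\om_l=l(l+1)+\tfrac14+o(1),\qquad \|e_l'\|^2/\om_l\to1.
\ee

By \eqref{eig}, $\int_0^xe_l^0=O(1/l)$ uniformly in $x$. In particular, the functionals $\psi\mapsto l(\psi,e_l^0)$ are uniformly bounded on $H^1_0$. They tend to zero on $C_c^\infty(0,\pi)$, and hence on all of $H^1_0$. Therefore
\be\label{Pe}
\|Pe_l\|=\begin{cases}O(1/l)&\text{if }P=I_h,\\ o(1/l)&\text{if the range of $P$ lies in }H^1_0.\end{cases}
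\ee

We take $\om=\om_j$ and $\eta=\eta_j>0$, and assume that, as $j\to\infty$,
\be\label{eta}
\eta_j\to0,\qquad \nu\|Pe_j\|^2=o(\eta_j).
\ee
We shall prove that the zero solution of \eqref{par} is then unstable for all large $j$.

\subsection*{Step 2. A growing solution of the linear equation}
Let $\cH$ be the complex space $H^2_0\times L^2$, with squared norm $\langle Su,u\rangle+\|u_1\|^2$. Define
$$
\cA(u,u_1)=(u_1,-Su),\quad \cP(u,u_1)=(0,Pu_1),\quad \cK(u,u_1)=(0,u_{xx}).
$$
For $b=0$, equation \eqref{par} reads $U'=(\cA-\nu\cP+a(t)\cK)U$. Put $\om_{-l}=-\om_l$. The vectors $W_l=2^{-1/2}(e_{|l|}/(i\om_l),e_{|l|})$, $l\ne0$, form an orthonormal basis of $\cH$, and $\cA W_l=i\om_lW_l$.

We look for a solution
\be\label{Flo}
U(t)=e^{\eta\la t}\sum_{n\text{ odd}}Y_ne^{in\om t},\qquad Y\in\cX=\ell^2(2\Z+1;\cH).
\ee
This leads to $\la Y=\cM Y$, where $\cM=\eta^{-1}\cT-\cB^2+\cC$ and
\begin{gather*}
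(\cT Y)_n=(\cA-in\om)Y_n,\qquad(\cB Y)_n=(\nu/\eta)^{1/2}\cP Y_n,\\
(\cC Y)_n=\tfrac12\cK(Y_{n-2}+Y_{n+2}).
\end{gather*}
The operator $\cT$ is skew-adjoint, $\cB$ is self-adjoint with $\|\cB\|\le C\eta^{-1/2}$, and $\|\cC\|\le1$.

Denote by $[n,l]$ the basis vector of $\cX$ whose $n$-th component is $W_l$. It is an eigenvector of $\cT$ with eigenvalue $i(\om_l-n\om)$. Call it \emph{resonant} if $|\om_l-n\om|<\frac18$, and let $Y^{\rm nr}$ be the non-resonant part of $Y$. Then $\|Y^{\rm nr}\|\le8\|\cT Y\|$.

Suppose that $[n,l]$ and $[n+2,l']$ are both resonant, so that $|\om_{l'}-\om_l-2\om|<\frac14$. If $n$ and $n+2$ have the same sign, then so do $l$ and $l'$, and $|l|,|l'|\ge j$. In that case \eqref{sp} gives
$$
\om_{l'}-\om_l\in2\Z+o(1),\qquad 2\om\in2\Z+\tfrac12+o(1),
$$
which is impossible for large $j$. Hence $n=-1$, $l=-j$ and $l'=j$. So the only two resonant vectors coupled by $\cC$ are $[1,j]$ and $[-1,-j]$.

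Let $\cX_0\subset\ker\cT$ be their span, let $\cX_1=\cX_0^\perp$, and let $\Pi_0,\Pi_1$ be the corresponding orthogonal projections. By \eqref{eta} and a direct computation,
\be\label{blk}
\|\cB\Pi_0\|\to0,\qquad \Pi_0\cC|_{\cX_0}=\frac{\|e_j'\|^2}{4\om_j}\begin{pmatrix}0&-i\\ i&0\end{pmatrix}.
\ee

Let $|\la-\frac14|\le\frac18$. Suppose that $Y\in\cX_1\cap D(\cT)$ satisfies
$$
\Pi_1(\la-\cM)Y=\Pi_1(R_1+\cB R_2),
$$
and put $y=\|Y\|+\|\cB Y\|$ and $r=\|R_1\|+\|R_2\|$. The equation gives $\|\cT Y\|\le C\eta^{1/2}(y+r)$. The absence of resonant couplings in $\cX_1$ gives $|\langle\cC Y,Y\rangle|\le2\|Y^{\rm nr}\|\|Y\|$. Taking the real part of the inner product of the equation with $Y$, we get
$$
\tfrac18\|Y\|^2+\|\cB Y\|^2\le C\eta^{1/2}(y+r)y+ry.
$$
Thus, for large $j$,
\be\label{inv}
\|Y\|+\|\cB Y\|\le Cr,\qquad\|Y^{\rm nr}\|\le C\eta^{1/2}r.
\ee
The same argument applies to the adjoint. So $\Pi_1(\la-\cM)$ is invertible on $\cX_1$, and its inverse is analytic in $\la$.

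Given $Y^0\in\cX_0$, let $Y^1\in\cX_1$ solve $\Pi_1(\la-\cM)(Y^0+Y^1)=0$. Estimate \eqref{inv} applies to $Y^1$, with $R_1=\cC Y^0$ and $R_2=-\cB Y^0$. The remaining equation is
$$
(\la-\Pi_0\cC)Y^0+\Pi_0\cB^2(Y^0+Y^1)-\Pi_0\cC(Y^1)^{\rm nr}=0.
$$
By \eqref{blk} and \eqref{inv}, the last two terms are $o(1)\|Y^0\|$, uniformly in $\la$. In view of \eqref{sp}, the determinant of this $2\times2$ system converges uniformly to $\la^2-\frac1{16}$. By Rouch\'e's theorem, $\cM$ has an eigenvalue $\la_j\to\frac14$.

For a corresponding eigenvector, \eqref{Flo} defines a function in $L^2_{loc}(\R;\cH)$ that satisfies the linear equation in each coordinate. By Duhamel's formula it is a continuous solution. Its real or imaginary part is a real solution $z$ of \eqref{par} with $b=0$ such that
\be\label{gr}
\|(z,z_t)(t_k)\|_\cH\ge ce^{\sigma t_k},\qquad \sigma=\eta\operatorname{Re}\la_j,
\ee
for some $c>0$ and $t_k\to\infty$. We now fix $j$ so large that $3\sigma>2\eta/\pi$. This is possible because $\frac34>\frac2\pi$.

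\subsection*{Step 3. The drag does not prevent the growth}
We first check that the velocity in \eqref{Flo} is locally in $L^4_{t,x}$. We use Zygmund's inequality \cite{Zy,Bo},
$$
\Big\|\sum_kc_ke^{i(k^2t+kx)}\Big\|_{L^4((0,2\pi)^2)}\le C\Big(\sum_k|c_k|^2\Big)^{1/2}.
$$
The velocity of a free clamped beam has the form $\sum_{\pm,l}c_l^\pm e^{\pm i\xi_l^2t}e_l^0(x)$. The exponentially small errors in \eqref{eig} and in $\xi_l$ are summable. The trigonometric terms are covered by Zygmund's inequality with $k=2l+1$, after rescaling. The boundary layers reduce to the trigonometric terms by Minkowski's inequality and the formula
$$
e^{-\xi x}=\frac1\pi\int_\R\frac{e^{i\xi x\tau}}{1+\tau^2}\,d\tau,
$$
since the dilation $x\mapsto\tau x$ of a periodic function costs at most a factor $C(1+|\tau|^{-1/4})$ in $L^4$. Hence the energy of a free solution bounds the local $L^4_{t,x}$ norm of its velocity. Duhamel's formula then gives the claim for \eqref{Flo}. Since $q=p+2\le4$, it follows that
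$$
\|z_t(t)\|_{L^q}^q\le m(t)e^{q\sigma t},
$$
with $m$ periodic and locally integrable.

We finish by comparing growth rates, in the manner of \cite{Gr}. Let $u$ solve \eqref{par} with the initial data of $\eb z$, and let $\Theta(t)$ be the squared $\cH$-norm of $(u-\eb z,u_t-\eb z_t)$. Since $-g(s)(s-s')\le|s'|^q$, the energy identity gives
$$
\Theta'\le|a(t)|\Theta+2b\eb^qm(t)e^{q\sigma t},\qquad\Theta(0)=0.
$$
The mean value of $|a|$ is $2\eta/\pi<q\sigma$. So $\Theta(t)\le C(\eb e^{\sigma t})^q$, with $C$ independent of $\eb$ and $t$. Take $\eb=\theta e^{-\sigma t_k}$ with $\theta>0$ small and fixed. By \eqref{gr},
$$
\|(u,u_t)(t_k)\|_\cH\ge c\theta-C\theta^{q/2}\ge c\theta/2,
$$
while the initial data tend to zero as $k\to\infty$. The zero solution is therefore unstable.

It remains to choose $\eta_j$. If the range of $P$ lies in $H^1_0$, or if $\nu=0$, then \eqref{Pe} shows that \eqref{eta} holds with $\eta_j=\delta/(3\om_j)$ for every $\delta>0$. If $P=I_h$ and $0<\alpha<1$, it holds with $\eta_j=\om_j^{-(1+\alpha)/2}$, and then the $C^\alpha$ norm of $a$ tends to zero. This completes the proof of the following theorem.

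\begin{theorem}\label{T3}
Let $b,\mu,\nu\ge0$, $1\le p\le2$ and $\delta>0$, and let $P$ be an orthogonal projection of finite rank in $L^2$. In each of the following cases there is a tension $a(t)=\eta\cos2\om t$, of the indicated size, for which the zero solution of \eqref{par}, \eqref{bc} is Lyapunov unstable in $H^2_0\times L^2$:
\begin{itemize}
\item[(i)] the range of $P$ lies in $H^1_0$ or $\nu=0$, and $\sup|a|+\sup|a'|\le\delta$;
\item[(ii)] $P=I_h$, $0<\alpha<1$, and $\|a\|_{C^\alpha(\R)}\le\delta$.
\end{itemize}
\end{theorem}

\subsection*{Motions with the same modes}
Theorem \ref{T3} concerns feedback of a particular form. We now show that modal data may fail to identify the motion at all. Let $p=1$, $b>0$, $\beta=\gamma=0$, and $f(s)=s^2$ for $|s|\le1$. Fix a large $j$, and put $\phi=e_j^0$ and $\om=\xi_j^2$.

By \eqref{eig}, $\phi''$ does not vanish at the ends. So there are two short end intervals on which $\phi$ and $\phi'$ vanish only at the endpoint. Choose a smooth $\psi$, supported in these intervals and equal to one near $0$ and $\pi$, with $\int\psi\phi\,dx=0$ over each interval. Let $a_0=(\phi')^{-1}\int_0^x\psi\phi$ on these intervals, and $a_0=0$ elsewhere. Then $a_0$ is smooth and $(a_0\phi')'=\psi\phi$. Moreover $\chi=1-\psi\in C_c^\infty(0,\pi)$.

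For $d>0$ we use an ansatz of the type found in \cite{CDS}:
\begin{gather*}
\vartheta=\frac d{4\om}\sin2\om t,\qquad y=e^{\vartheta}\cos\om t,\\
c(t)=d\,\om\sin2\om t-\vartheta''-\vartheta'^2-d\,\vartheta'.
\end{gather*}
Since $2\vartheta'+d=2d\cos^2\om t$, differentiation gives $y''+d\,y'+(\om^2+c)y=0$. Set
\begin{gather*}
w=\eb y\phi,\qquad u=\tfrac12(c\chi+w),\qquad v=\tfrac12(c\chi-w),\\
a=-c\,a_0,\qquad V=\tfrac12c'\chi+\frac d{2b}.
\end{gather*}
Choose $d$, and then $\eb>0$, so small that $|u|,|v|\le1$ and $|w_t|<d/b$. Then
\begin{gather*}
b[g(u_t-V)-g(v_t-V)]=d\,w_t,\\
f(u)-f(v)=c\chi w,\qquad -(aw_x)_x=c\psi w.
\end{gather*}
The left-hand sides of \eqref{riser} for $u$ and for $v$ therefore differ by
$$
\eb\big(y''+d\,y'+(\om^2+c)y\big)\phi=0.
$$
Let $H$ be their common value. All these functions are smooth and time-periodic, and they tend to zero in every $C^k$ norm as $d\to0$. We have obtained the following result.

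\begin{theorem}\label{T4}
Let $p=1$, $b>0$, $\beta=\gamma=0$, and $f(s)=s^2$ for $|s|\le1$. For all $n,k\in\mathbb N$ there are smooth time-periodic $a,V,H$ and two distinct time-periodic solutions of \eqref{riser}--\eqref{bc}, all arbitrarily small in $C^k$, such that the two solutions have the same components along $e_1^0,\dots,e_n^0$ at all times.
\end{theorem}

\begin{remark}
Even with the Morison drag, then, the number of determining modes cannot be bounded in terms of the size of the data. In particular, Theorem \ref{T1} has no analogue for any controller that sees only finitely many modes of the error and is idle while they vanish. For the equations of Theorem \ref{T4}, a number of cell averages independent of $n$ is sufficient, by Theorem \ref{T1}.
\end{remark}

\begin{remark}
We have not treated $p>2$, or targets with only bounded energy when $\beta>0$. For $b=0$ we do not know whether all initial errors decay when $\beta>0$ or $f$ is superlinear.
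\end{remark}

\end{document}
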